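# From Overlap to Flow: Transporting Collaborative Filtering beyond Arbitrarily Confounded Logs

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommenders choose which preferences are observed, and they choose by looking at those same preferences. Their logs are confounded and, when the recommender is deterministic, lack overlap. Xu, Ye and Ruan (2022) proposed asking where the patterns learnt from such logs can be transported. We answer this question for matrix factorization with smoothed rank-$r$ embeddings, with no assumption on how exposures were selected. The relevant quantity is a maximum flow $\lambda$ from a user to an item through the exposure graph. With high probability, *simultaneously for all exposure sets and all bounded rank-$r$ models*, the squared error at a user-item pair is at most a reweighted training error times a polynomial in $r$, $1/\lambda$ and the smoothing parameter. The numbers of users and items need only exceed a polynomial of the same form. Polynomial dependence on $1/\lambda$ is necessary in both places. Consequently, least squares on noisy, adaptively collected clicks attains the parametric rate, up to a logarithm, on well-connected pairs whose propensity is zero.

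## 1 Introduction

The training data of a recommender system are produced by its earlier recommendations. Propensity weighting corrects for this when every pair had a known or estimable positive chance of exposure (Schnabel et al., 2016). A deterministic top-$K$ system gives most pairs no chance at all.

Xu, Ye and Ruan (2022) argued that one should instead seek a recommender whose patterns *transport* from the logged domain to the domain it will create. They measure transportation by a Wasserstein distance between embeddings, which presupposes a metric in which the loss is Lipschitz. In collaborative filtering, however, the embeddings are learnt from the very logs whose bias is in question. Moreover, a Lipschitz bound leaves an error proportional to the distance travelled, however much data is collected. The question behind their proposal therefore remains: *when does a factorization that fits interventional logs also predict pairs that the logging system would never have shown?*

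The obstacle is confounding. If the exposure set were independent of the embeddings, we could condition on it and use concentration. A useful recommender is far from independent of the embeddings. We allow it to know them exactly and to react to past clicks. It may even expose precisely the pairs on which some wrong model happens to be right.

We show that a slight random perturbation of the embeddings, made *before* the logger sees them, is enough. Overlap can then be replaced by a flow condition that is computable from the log. We establish:

- a transportation inequality, uniform over exposure sets and fitted models, with constants polynomial in the rank (Theorem 1);
- prediction and regret guarantees under arbitrary adaptive logging, without propensities (Theorem 2);
- the structural fact behind both: no model of smaller rank matches the preferences on even an inverse-polynomial fraction of pairs (Theorem 3).

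## 2 Related Work

Chatterjee (2020) proved that a convergent sequence of patterns permits stable recovery of *all* bounded low-rank matrices exactly when its limiting graphon is nonzero almost everywhere. In the worst case, then, a form of overlap is necessary. Bhojanapalli and Jain (2014) and Foucart et al. (2021) give finite-sample bounds governed by the spectral gap of the pattern. Agarwal et al. (2023) allow confounding and zero propensities, but require fully observed anchor submatrices.

Two lines of work are closest to ours. Chen, Xi and Yu (2024) ask for entry-specific guarantees under arbitrary patterns. They obtain them through flows and cuts for additive and rank-one matrices, with noise independent of the pattern. The use of flows, and of a minimum cut for the converse, is their idea. In rigidity theory, following Singer and Cucuringu (2010), Garamvölgyi et al. (2025) prove that $O(r^3)$-connected patterns determine a generic rank-$r$ matrix. This covers much sparser patterns than we do, but concerns exact entries and gives no error bound. To our knowledge, no earlier result gives stability from connectivity alone, at every rank, with polynomial constants, for patterns chosen after the matrix.

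Our proof borrows several ideas. Lemma 2 is a stable real analogue of correlated agreement for codes (Ben-Sasson et al., 2018). It uses self-correction (Blum et al., 1993) and dependent random choice (Fox and Sudakov, 2011). Lemma 1 follows the sampling method of Goldreich et al. (1998). The determinant potential in Theorem 3 resembles outlier removal (Dunagan and Vempala, 2004).

## 3 Preliminaries

There are $n$ users and $m$ items. Let $\mathcal D=[n]\times[m]$ and $N=\min\{n,m\}$. The preference matrix is $M_{ui}=\langle x_u,y_i\rangle$, with unknown embeddings in the unit ball of $\mathbb R^r$. We write $\|\cdot\|$ for Euclidean and operator norms, and $c,C$ for positive absolute constants that may change between statements.

Let $\mathcal M_r$ be the set of matrices of rank at most $r$ with entries in $[-1,1]$. Every $M'\in\mathcal M_r$ factors as $M'_{ui}=\langle x'_u,y'_i\rangle$ with $x'_u,y'_i\in[-1,1]^r$. To see this, choose a row basis of maximal volume and apply Cramer's rule.

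**Smoothed embeddings.** A law $\mu$ on the unit ball is *$\kappa$-smooth*, where $\kappa\ge1$, if:

- **(S1)** $|\mu(D+w)-\mu(D)|\le\kappa\|w\|$ for all Borel sets $D$ and vectors $w$;
- **(S2)** its projection on every $k$-dimensional subspace has density at most $\kappa^k$.

We assume that the $x_u$ are independent, that the $y_i$ are independent, and that their average laws $\mu$ and $\tilde\mu$ are $\kappa$-smooth. For example, take arbitrary embeddings of norm at most $1-\sigma$ and perturb each uniformly in a ball of radius $\sigma$. Then $\kappa=\sqrt r/\sigma$ works.

**Flow.** We view an exposure set $\Omega\subseteq\mathcal D$ as an undirected bipartite graph. For a target pair $(u,i)$, give each $(v,j)\in\Omega$ the weight
$$w_{ui}(v,j)=\frac1{nm}+\frac{\mathbf 1\{v=u\}}{m}+\frac{\mathbf 1\{j=i\}}{n}.$$
Let $\lambda_\Omega(u,i)$ be the maximum flow, equivalently the minimum cut, from $u$ to $i$ with these capacities. It measures how much mass can be transported from the items shown to $u$ to the audience of $i$. The same weights define a reweighted training error
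$$\mathcal E_{ui}(M')=\sum_{(v,j)\in\Omega}w_{ui}(v,j)\,(M'_{vj}-M_{vj})^2 .$$

Large flow does not require overlap. Split users and items into $k$ equal segments each, and show user segment $a$ only item segments $a$ and $a+1$. Routing uniformly along the chain of segments gives $\lambda_\Omega\ge k^{-2}$ for every pair.

**Consequences of Confounded Exposure.** We first record three limits on any guarantee. Clicks $Y_{ui}\in\{0,1\}$ have mean $\psi(M_{ui})$, where the known link $\psi:[-1,1]\to[0,1]$ satisfies $1/6\le\psi'\le1$. The sigmoid is an example.

**Proposition 1.**

**(i) Small flow obstructs transportation.** *For every $M$, $\Omega$ and $(u,i)$, some $M'\in\mathcal M_r$ has $M'_{ui}=-M_{ui}$ and $\mathcal E_{ui}(M')\le4\lambda_\Omega(u,i)$.*

**(ii) An informed logger forces polynomial flow.** *Let $r=2$, $n=m$, let $\psi$ be the sigmoid, and let all embeddings be i.i.d. uniform on $[-\frac12,\frac12]^2$. For some deterministic logger, $\min_i\lambda_\Omega(1,i)\ge m^{-1/3}$ with probability tending to one, yet every estimator has expected mean squared error at least $c$ on row $1$.*

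**(iii) Anti-concentration cannot replace smoothness.** *For $r\ge4$ and all large $n,m$, there are $\Omega$ with $\lambda_\Omega\ge1/8$ everywhere and two rank-$r$ models that coincide on $\Omega$ but have mean squared difference at least $1/(20r)$. Their embeddings lie in the unit ball. In each of the four families of embeddings, the fraction satisfying $|\langle w,\cdot\rangle|\le t$ is at most $Crt+2e^{-c\sqrt r}$, for all unit $w$ and $t>0$.*

The proof is in Appendix A.1.

## 4 Model and Theory

### 4.1 A transportation inequality for every exposure set

For $h\in(0,1]$, write $\Lambda=2r\kappa/h$.

**Theorem 1.** *With probability at least $1-\delta$ over the embeddings, the following holds for every $h\in(0,1]$ with $N\ge\Lambda^C\log(2/\delta)$. For every $\Omega\subseteq\mathcal D$, every $M'\in\mathcal M_r$, and every pair with $\lambda_\Omega(u,i)\ge h$,*
$$(M'_{ui}-M_{ui})^2\le\Lambda^C\,\mathcal E_{ui}(M').$$

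We defer the proof to Appendix A.2. Both $\Omega$ and $M'$ may be chosen after the embeddings are drawn, and $M'$ need not be well conditioned or close to $M$.

By Proposition 1(i), no factor smaller than $M_{ui}^2/\lambda_\Omega(u,i)$ is possible. In the range of the theorem, and unless $M_{ui}$ is nearly zero, flow thus determines the cost of transportation up to a polynomial. By Proposition 1(ii), the restriction to inverse-polynomial flow is a real price of confounding.

### 4.2 Learning and recommending from interventional logs

The logger repeatedly exposes a new pair or stops. Its choices may depend on all embeddings, all past clicks and private randomness. Given this information, the next click has mean $\psi(M_{ui})$. The learner sees the final $\Omega$ and its clicks. Define
$$\mathcal L(M')=\sum_{\Omega}\big(Y_{ui}-\psi(M'_{ui})\big)^2,\qquad \zeta=\sqrt{\frac{\log(8(n+m)^2/\delta)}{N}},\qquad \mathcal D_h=\{\lambda_\Omega\ge h\}.$$

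Following Xu et al. (2022), let $P_f$ be the *deployment domain* of a recommender $f$, that is, the distribution of the pairs it would expose. Its value is $V(f)=\mathbb E_{P_f}\psi(M)$. For $\beta\ge1$, a domain is *$\beta$-capped* if its user and item marginals are at most $\beta/n$ and $\beta/m$. Such a domain may be a matching disjoint from $\Omega$.

Let $R'$ have entries $Y_{ui}-\psi(M'_{ui})$ on $\Omega$ and zero elsewhere. Call $M'$ *balanced* if all entries of $R'M'^\top/m$ and $R'^\top M'/n$ lie in $[-\zeta,\zeta]$. For the sigmoid link, every stationary point of the cross-entropy loss in the embeddings is balanced.

**Theorem 2.** *For every logger, with probability at least $1-\delta$, the matrix $M$ is balanced and the following hold for all $h\in(0,1]$ and all $\hat M\in\mathcal M_r$ with $\mathcal L(\hat M)\le\mathcal L(M)$.*

**Arbitrary logs.** *Every $\beta$-capped domain $P$ satisfies*
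$$\mathbb E_P\big[(\hat M-M)^2\,\mathbf 1_{\mathcal D_h}\big]\le\beta\Lambda^C\zeta^2 .$$
*If $\hat f$ maximizes $\mathbb E_{P_f}[\psi(\hat M)\mathbf 1_{\mathcal D_h}]$ over a class $\mathcal F$ with $\beta$-capped domains, then for all $f\in\mathcal F$,*
$$V(f)-V(\hat f)\le P_f(\mathcal D\setminus\mathcal D_h)+\sqrt\beta\,\Lambda^C\zeta .$$

**Connected logs.** *If $\mathcal D_h=\mathcal D$ and $\hat M$ is balanced, then*
$$\max_{u,i}|\hat M_{ui}-M_{ui}|\le\Lambda^C\zeta .$$

The proof is in Appendix A.3. The first part applies to ordinary rank-constrained least squares, and both parts apply to least squares over balanced matrices. The second part controls every deployment domain, including uncapped top-$K$ recommendation. In the segment example with fixed $r,\kappa,k$, every preference is learnt at rate $N^{-1/2}$ up to a logarithm, although at least a $1-2/k$ fraction of pairs has propensity zero.

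### 4.3 Why the patterns transport

Imagine a continuum of users. If a few users satisfy a linear relation and the model fits them on many common items, then their fitted embeddings nearly satisfy the same relation. We chain $r$ relations, each involving at most six users, to obtain a linear change of basis between true and fitted embeddings. Using $r$ users at once would cost a factor exponential in $r$. Flow then forces the local changes of basis to agree, and their discrepancies add along a path.

This reasoning needs the fitted item embeddings to avoid hyperplanes. The next theorem shows that they do so automatically. Write $\mathcal K_d=[-\sqrt r,\sqrt r]^d$.

**Theorem 3.** *With probability at least $1-\delta$, the following holds for every $\alpha\in(0,1]$ with $N\ge(2r\kappa/\alpha)^C\log(2/\delta)$. No model with embeddings in $\mathcal K_{r-1}$, and in particular no matrix in $\mathcal M_{r-1}$, is within $(\alpha/(2r\kappa))^C$ of $M$ on $\alpha nm$ or more pairs.*

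The proof, in Appendix A.4, uses only the lemmas of Appendix B.

## 5 Conclusion and Discussion

For smoothed low-rank preferences, flow through the exposure graph replaces both overlap and knowledge of the logging mechanism. This gives the transportation view of recommendation a guarantee that needs no prescribed metric and whose error vanishes with data.

The results have limits. They are statistical: flows are easy to compute, but we give no efficient algorithm for the least-squares fit. The exponent $C$ is large and not optimized. Exposures must be recorded. The rank must not be overspecified, since one extra dimension can alter any unexposed rectangle. Finding the sharp exponents and an efficient estimator are natural next questions.

## A Appendix on the Main Theoretical Results

### A.1 Proof for Proposition 1

**(i)** Negate all embeddings on one side of a minimum cut between $u$ and $i$. Exactly the entries across the cut are negated, and each changes by at most $2$.

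**(ii)** Show every item to users $2,\dots,n$. Show user $1$ the $K$ items whose first coordinate satisfies $|y_{j,1}|\le m^{-1/3}$. With probability tending to one, $\frac32m^{2/3}\le K\le3m^{2/3}$.

Route flow from user $1$ to these items, then uniformly to the other users, and then to $i$. This gives $\lambda_\Omega(1,i)\ge K(n-1)/(nm)\ge m^{-1/3}$.

Now reveal all embeddings except the sign of $x_{1,1}$, which is uniform. The two click laws have Kullback–Leibler divergence at most $CKm^{-2/3}=O(1)$, so every test errs with probability at least $c$. With constant probability, the two candidate rows differ by a constant in mean square. The claim follows from the two-point argument.

**(iii)** We split the sparse set-disjointness matrix, familiar from the log-rank problem (Lovett, 2016). By Kashin (1977), there is an $r$-dimensional subspace $E\subset\mathbb R^{2r}$ such that $\|w\|_1\ge c_0\sqrt r\|w\|$ on both $E$ and $E^\perp$, where $c_0$ is absolute.

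Let $k=\lfloor\sqrt r/2\rfloor$. Draw $a_u,b_i\in\mathbb R^{2r}$ independently, each with a uniform support of size $k$ and independent entries uniform on $[-k^{-1/2},k^{-1/2}]$ there. With $\Pi$ the projection on $E$, set
$$M_{ui}=\langle\Pi a_u,\Pi b_i\rangle,\qquad M'_{ui}=-\langle(I-\Pi)a_u,(I-\Pi)b_i\rangle .$$
Then $M_{ui}-M'_{ui}=\langle a_u,b_i\rangle$, whose mean square tends to $1/(18r)$. It vanishes on the set $\Omega$ of pairs with disjoint supports.

A random support meets a given one with probability at most $k^2/(2r)\le1/8$. For large $n,m$, with high probability every vertex is therefore adjacent to $3/4$ of the other side. Consider a cut whose source side contains fractions $s$ of the users and $t$ of the items. The three terms of $w_{ui}$ show that its capacity is at least
$$\max\{t(\tfrac34-s),\ \tfrac34-t,\ s-\tfrac14\}\ge\tfrac18 .$$

Finally, by Cauchy–Schwarz, a unit vector $w$ in $E$ or $E^\perp$ has at least $c_0^2r/4$ coordinates of magnitude at least $c_0/(4\sqrt r)$. A random support misses them all with probability at most $e^{-c\sqrt r}$. Given any other support, $\langle w,a_u\rangle$ has density at most $Cr$. Fact 1 of Appendix B transfers the resulting bound to the four finite families. ∎

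### A.2 Proof for Theorem 1

We work on the event of Lemma 1, on which Theorem 3 also holds. Write $a\lesssim b$ for $a\le\Lambda^{O(1)}b$. Let $A=M'-M$, and factor $M'$ with embeddings in $[-1,1]^r$. With $\eta_p$ as in Lemma 2, set
$$\gamma=h/16,\qquad p=\gamma/2,\qquad\eta=\gamma\eta_p,\qquad R=8/\gamma^2,\qquad\theta=\gamma/R^2 .$$
Then $R\eta\le\gamma$. The assumption on $N$ ensures that $4/N\le\gamma$, that the accuracy $\vartheta$ of Lemma 1 is at most $\theta/2$, and that Theorem 3 applies with $\alpha=\eta\gamma$. Let $\varepsilon_0\gtrsim1$ be the precision it provides.

Put $\varepsilon=(2\mathcal E_{ui}(M')/h)^{1/2}$. It suffices to prove $|A_{ui}|\lesssim\varepsilon$. Since $|A_{ui}|\le2$, we may assume $\varepsilon\le\varepsilon_0/2$.

The exposed pairs with $|A_{vj}|>\varepsilon$ have total capacity at most $h/2$. Delete them. Now $|A|\le\varepsilon$ on every edge, and every cut between $u$ and $i$ has capacity at least $8\gamma$. Call an item *active* if its degree is at least $\gamma n$.

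**Step 1: two anti-concentration properties.** For every vector $w$ and $t\ge0$:
$$|\langle w,x_v\rangle|\le t\text{ for more than }\theta n\text{ users}\ \Longrightarrow\ \|w\|\lesssim t,\tag{A.1}$$
$$|\langle w,y'_j\rangle|\le t\text{ for more than }\eta m\text{ active items}\ \Longrightarrow\ \|w\|\lesssim t.\tag{A.2}$$
Lemma 1(a) gives (A.1), with $\|w\|\le4\kappa t/\theta$.

For (A.2), suppose that a unit vector $w$ has $|\langle w,y'_j\rangle|\le\varepsilon_0/(2\sqrt r)$ on more than $\eta m$ active items. Project all fitted embeddings on $w^\perp$. This gives a model with embeddings in $\mathcal K_{r-1}$, and changes the scores of those items by at most $\varepsilon_0/2$. The new model is within $\varepsilon_0$ of $M$ on at least $\eta\gamma nm$ pairs, contradicting Theorem 3. Rescaling proves (A.2).

**Step 2: clustering the items.** Let $J$ be any set of at least $\gamma m$ active items, and let $\nu$ be the empirical law of $(y_j,y'_j)_{j\in J}$. At least a $\gamma$ fraction of $[n]\times J$ consists of edges. Lemma 1(b) therefore gives a map $\phi$ with agreement probability at least $\gamma-\vartheta\ge p$.

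By (A.2) and $\|y'_j\|\le\sqrt r$, condition (P) of Lemma 2 holds with $H\lesssim1$. That lemma gives a matrix $G$ such that $\|y_j-G^\top y'_j\|\lesssim\varepsilon$ on at least $p|J|/4\ge m/R$ items of $J$.

Start from all active items and remove such clusters until fewer than $\gamma m$ remain. We obtain at most $R$ disjoint clusters $T_a$ and matrices $G_a$ with
$$\|y_j-G_a^\top y'_j\|\lesssim\varepsilon\qquad(j\in T_a).\tag{A.3}$$
The set $T_0$ of inactive or unclustered items meets at most $2\gamma nm$ edges.

**Step 3: linking the clusters.** For every matrix $G$,
$$A_{vj}=\langle x'_v-Gx_v,\,y'_j\rangle+\langle x_v,\,G^\top y'_j-y_j\rangle.\tag{A.4}$$
Call a user $v$ *attached* to cluster $a$ if $v$ has more than $\eta m$ neighbours in $T_a$. For such a user, (A.2)–(A.4) give
$$\|x'_v-G_ax_v\|\lesssim\varepsilon.\tag{A.5}$$
Call two clusters $a,b$ *linked* if more than $\theta n$ users are attached to both. For these users, $\|(G_a-G_b)x_v\|\lesssim\varepsilon$. Applying (A.1) to $(G_a-G_b)^\top z$ for each unit $z$ gives $\|G_a-G_b\|\lesssim\varepsilon$. By the triangle inequality over at most $R$ links, the same holds whenever $a$ and $b$ are joined by a path of links.

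**Step 4: using the flow.** Let $\mathcal C$ consist of the clusters to which $u$ is attached, together with all clusters reachable from them by links. Let $S$ be the set of users attached to some cluster in $\mathcal C$, and let $T=T_0\cup\bigcup_{a\in\mathcal C}T_a$. Consider the cut whose source side consists of the users $S\cup\{u\}$ and the items $T\setminus\{i\}$. We bound the three terms of its capacity.

*The term $1/(nm)$.* Edges at $u$ or $i$ contribute at most $2/N$. Every other crossing edge $(v,j)$ is of one of three kinds:

- $j\in T_0$. These contribute at most $2\gamma$.
- $v$ is not attached to the cluster of $j$. These contribute at most $R\eta\le\gamma$.
- $v$ is attached both to a cluster in $\mathcal C$ and to one outside it. Such clusters are not linked, so these contribute at most $R^2\theta=\gamma$.

*The term $1/m$.* A neighbour of $u$ across the cut is either $i$ or lies in a cluster to which $u$ is not attached. The contribution is at most $1/N+\gamma$.

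*The term $1/n$.* If $i$ has $k$ neighbours in $S$, the contribution is at most $1/N+k/n$.

Thus $8\gamma\le5\gamma+4/N+k/n$, and so $k\ge2\gamma n$. Some $b\in\mathcal C$ therefore has at least $2\gamma n/R>\theta n$ attached users who are neighbours of $i$. Applying (A.4), (A.5) and (A.1) to them gives $\|G_b^\top y'_i-y_i\|\lesssim\varepsilon$.

The cluster $b$ is reachable from one to which $u$ is attached, so Step 3 gives $\|x'_u-G_bx_u\|\lesssim\varepsilon$. By (A.4), $|A_{ui}|\lesssim\varepsilon$. ∎

### A.3 Proof for Theorem 2

Apply Theorem 1 with confidence parameter $\delta/2$. If its condition on $N$ fails for some $h$, the claimed error bounds for that $h$ are trivial after enlarging $C$. We keep the notation $\lesssim$.

Let $\xi=Y-\psi(M)$ on $\Omega$ and $\xi=0$ elsewhere. Condition on the embeddings and fix coefficients $a_{vj}$. By Hoeffding's lemma, $\exp\sum(a\xi-a^2/8)$, summed over the pairs exposed so far, is a supermartingale. Hence
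$$\mathbb P\Big\{\sum_\Omega(a\xi-a^2/8)\ge t\Big\}\le e^{-t}.\tag{A.6}$$
Take $a_{uj}=\pm4\zeta M_{vj}$ on row $u$ and zero elsewhere. Then the $(u,v)$ entry of $\xi M^\top/m$ exceeds $\zeta$ in magnitude with probability at most $2e^{-2m\zeta^2}$. Columns are handled in the same way. So $M$ is balanced with probability at least $1-\delta/4$.

**Arbitrary logs.** Let $A=\hat M-M$, and let $g=\psi(\hat M)-\psi(M)$ on $\Omega$ and zero elsewhere. The inequality $\mathcal L(\hat M)\le\mathcal L(M)$ gives
$$\tfrac12\sum g^2\le\sum(2g\xi-g^2/2).$$
By the factorization in Section 3, $\mathcal M_r$ has an entrywise $1/(nm)$-net of size at most $(Crnm)^{r(n+m)}$. Moving to a net point changes the right side by at most $3$. Apply (A.6) with $a=2g$ at every net point, and use $|A|\le6|g|$ on $\Omega$. With probability at least $1-\delta/4$, every admissible $\hat M$ satisfies
$$e^2:=\frac1{nm}\sum_\Omega A_{vj}^2\le Cr^2\zeta^2 .$$

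Write $\mathcal E_{ui}(\hat M)=e^2+e_u^2+e_i^2$, according to the three terms of $w_{ui}$. The averages of $e_u^2$ over users and of $e_i^2$ over items both equal $e^2$. Thus $\mathbb E_P\mathcal E_{ui}\le3\beta e^2$ for $\beta$-capped $P$, and Theorem 1 gives the first bound.

It follows that $\mathbb E_{P_f}[\psi(\hat M)\mathbf 1_{\mathcal D_h}]$ estimates $V_h(f)=\mathbb E_{P_f}[\psi(M)\mathbf 1_{\mathcal D_h}]$ with error $\lesssim\sqrt\beta\,\zeta$, uniformly over $\mathcal F$. Since $V_h(f)\le V(f)\le V_h(f)+P_f(\mathcal D\setminus\mathcal D_h)$, the regret bound follows.

**Connected logs.** In this part, normalize the inner products on $\mathbb R^n$ and $\mathbb R^m$ by $1/n$ and $1/m$. For a matrix $X$ with rows $X_v$, write $X^*z=\frac1n\sum_vz_vX_v$. Let $\rho$ be the root mean square of $A$. Then $\|A^*\|\le\rho$, and the first part gives $\rho\lesssim\zeta$.

By Lemma 1(a) with $t=1/(8\kappa)$, the second-moment matrices of the true user and item embeddings are both at least $\sigma I$, where $\sigma=1/(128\kappa^2)$. So the $r$th singular value of $M^*$ is at least $\sigma$. If $\rho>\sigma/2$, the claim is trivial. Otherwise $\hat M^*$ has rank exactly $r$, and its $r$th singular value is at least $\sigma/2$.

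Fix $u$, and write $M_u=M^*z_0$ with $\|z_0\|\le1/\sigma$. The vector
$$A_u-A^*z_0=\hat M_u-\hat M^*z_0$$
lies in the range of $\hat M^*$. It therefore equals $\hat M^*z$ for some $z$ with $\|z\|\lesssim\|A_u\|+\rho$. Averaging Theorem 1 over $i$ gives $\|A_u\|\lesssim e_u+e$, so $\|z\|\lesssim e_u+\zeta$.

With $\hat R$ the residual matrix of $\hat M$, we have $g_u=\xi_u-\hat R_u$. Both $M$ and $\hat M$ are balanced, so
$$\begin{aligned}
e_u^2/6\le\langle g_u,A_u\rangle&=\langle g_u,A^*z_0\rangle+\langle\xi_u,M^*z\rangle+\langle\xi_u,A^*z\rangle-\langle\hat R_u,\hat M^*z\rangle\\
&\le e_u\rho/\sigma+(2\zeta+\rho)\|z\|\ \lesssim\ \zeta(e_u+\zeta).
\end{aligned}$$
Hence $e_u\lesssim\zeta$ for every user. Symmetrically, $e_i\lesssim\zeta$ for every item. Theorem 1 completes the proof. ∎

### A.4 Proof for Theorem 3

We work on the event of Lemma 1. Let $p=\alpha/4$, so that $\vartheta\le p$. With $\eta=\eta_p$ and $B=B_p$ from Lemma 2, put
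$$L=(16\kappa rB/\eta)^3,\qquad\varepsilon=L^{-2}.$$
Then $\varepsilon\ge(\alpha/(2r\kappa))^C$. Suppose that a model with embeddings in $\mathcal K_{r-1}$ is within $\varepsilon$ of $M$ on at least $4pnm$ pairs.

**Step 1: passing to a continuum.** Apply Lemma 1(b) to the users, against the empirical law of the items, to get a map $\phi$. Then apply it to the items, against the law of $(x,\phi(x))$ with $x\sim\mu$, to get a map $\chi$. Both maps take values in $\mathcal K_{r-1}$, and
$$|\langle x,y\rangle-\langle\phi(x),\chi(y)\rangle|\le\varepsilon$$
with $\mu\otimes\tilde\mu$-probability at least $2p$. Let $T_0$ be the set of $y$ for which this holds with $\mu$-probability at least $p$. Then $\tilde\mu(T_0)\ge p$.

**Step 2: enforcing condition (P).** Start from $Q_0=I$. Given $(T_t,Q_t)$, look for $w\in\mathcal K_{r-1}$ such that
$$w^\top Q_t^{-1}w>L^2\varepsilon^2\quad\text{and}\quad\tilde\mu\{y\in T_t:|\langle w,\chi(y)\rangle|\le\varepsilon\}>\eta\,\tilde\mu(T_t).$$
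If there is none, stop. Otherwise let $T_{t+1}$ be the displayed set, and let $Q_{t+1}=Q_t+ww^\top/\varepsilon^2$. By induction and the matrix determinant lemma,
$$\tilde\mu(T_t)\ge p\eta^t,\qquad\det Q_t\ge L^{2t},\qquad\chi(y)^\top Q_t\chi(y)\le r^2+t\ \text{ on }T_t .$$
For $t\le3r$ we also have $\|Q_t\|\le1+tr^2L^4\le L^6$, and hence $\det Q_t\le L^{6(r-1)}$. The process therefore stops at some $t<3r$. Write $Q=Q_t$.

Let $\nu$ be the law of $(y,\chi(y))$ given $y\in T_t$. On its support, $\|Q^{1/2}y'\|\le2r$. The stopping rule and Cauchy–Schwarz give (P) with $H=2rL$. Since $T_t\subseteq T_0$, Lemma 2 applies. It yields $G$ with $\|G\|\le B$ and a set $T^*\subseteq T_t$ such that
$$\tilde\mu(T^*)\ge p^2\eta^t/4,\qquad\|y-G^\top\chi(y)\|\le2rB/L\ \text{ on }T^*.\tag{A.7}$$

**Step 3: comparing volumes.** Let $q_1\ge\dots\ge q_{r-1}$ be the eigenvalues of $Q$. They lie in $[1,L^6]$, and only the first $\ell=\min\{t,r-1\}$ can exceed $1$.

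The $r\times(r-1)$ matrix $G^\top Q^{-1/2}$ has $j$th smallest singular value at most $Bq_j^{-1/2}$. Let $v_1,\dots,v_{r-1}$ be corresponding left singular vectors, and complete them to an orthonormal basis by $v_0$. For $y\in T^*$,
$$|\langle v_0,y\rangle|\le2rB/L,\qquad|\langle v_j,y\rangle|\le2rB\big(q_j^{-1/2}+L^{-1}\big)\le4rBq_j^{-1/6}.$$
Apply (S2) to the span of $v_0,\dots,v_\ell$:
$$\tilde\mu(T^*)\le\frac{4\kappa rB}{L}(8\kappa rB)^\ell(\det Q)^{-1/6}\le\frac{4\kappa rB}{L}\Big(\frac{8\kappa rB}{L^{1/3}}\Big)^t\le\frac{\eta}{4}\,\eta^t .$$
Since $\eta<p^2$, this contradicts (A.7). ∎

## B Lemmas and Proofs

We use two standard results.

**Fact 1 (VC inequality).** Take $n$ independent points and a suitably measurable class of sets of VC dimension $V$. With probability at least $1-\delta$, the empirical measure is within $C\sqrt{(V+\log(2/\delta))/n}$ of the average law, uniformly over the class. This follows from symmetrization, chaining (Vershynin, 2018, §8.3) and bounded differences, none of which needs identical distributions. All classes below are semialgebraic.

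**Fact 2 (Goldberg and Jerrum, 1995).** Suppose a class of sets has $P$ real parameters, and membership is a Boolean combination of $s$ polynomial equalities or inequalities of degree at most $D$ in the point and the parameters. Then its VC dimension is at most $2P\log_2(8eDs)$.

We say that $(x,x')$ and $(y,y')$ in $\mathbb R^r\times\mathbb R^d$ *$\varepsilon$-agree* if $|\langle x,y\rangle-\langle x',y'\rangle|\le\varepsilon$.

**Lemma 1 (From finitely many users to a continuum).** *Let $\vartheta=C(r^3\log(2/\delta)/N)^{1/6}$. With probability at least $1-\delta$, the following statements and their analogues for items hold.*

*(a) For every unit $w$ and $t\ge0$, at most $(2\kappa t+\vartheta)n$ users have $|\langle w,x_u\rangle|\le t$.*

*(b) Let $d\in\{r-1,r\}$, $\varepsilon\ge0$ and $x'_1,\dots,x'_n\in\mathcal K_d$, and let $\nu$ be any law on $\mathbb R^r\times\mathbb R^d$. There is a Borel map $\phi:\mathbb R^r\to\mathcal K_d$ such that, for independent $x\sim\mu$ and $b\sim\nu$,*
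$$\mathbb P\{(x,\phi(x))\ \varepsilon\text{-agrees with }b\}\ge\frac1n\sum_u\nu\{b:(x_u,x'_u)\ \varepsilon\text{-agrees with }b\}-\vartheta .$$

*Proof.* We may assume $\vartheta<1$. Slabs have VC dimension $O(r)$, so (a) follows from (S2) and Fact 1.

For (b), the points that $\varepsilon$-agree with a given $(x,x')$ form a slab. By Fact 1, there are $k=O(r/\vartheta^2)$ points $b_1,\dots,b_k$ whose empirical law is within $\vartheta/3$ of $\nu$ on all slabs.

Let $F(x)$ be the largest fraction of these points that $\varepsilon$-agree with $(x,x')$, over $x'\in\mathcal K_d$. Let $\phi(x)$ be a maximizer. To make it Borel, take the first largest feasible index set in a fixed order, and then the feasible point of least norm.

Fix $\ell\le k$. The sets $\{F\ge\ell/k\}$ form a class with the $O(rk)$ parameters $(b_1,\dots,b_k,\varepsilon)$. Membership asks whether certain subsystems of $2k+2d$ linear inequalities in $x'$ are feasible.

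By Farkas' lemma, a subsystem is infeasible exactly when some minimal dependent set of its rows has a nonnegative dependency whose combination of right-hand sides is negative. By Cramer's rule, this is determined by the signs of the minors of the augmented matrix. There are $2^{O(k)}$ minors, each of degree at most $r+2$. Fact 2 bounds the VC dimension by $O(rk^2)=O(r^3/\vartheta^4)$.

Apply Fact 1, with a union bound over $\ell$ and $d$. Since $F=\frac1k\sum_{\ell=1}^k\mathbf 1\{F\ge\ell/k\}$, we obtain
$$\int F\,d\mu\ge\frac1n\sum_uF(x_u)-\vartheta/3$$
simultaneously for all parameter values. Passing from $\nu$ to the $k$ points and back costs another $2\vartheta/3$. ∎

**Lemma 2 (Stable correlated agreement).** *For $p\in(0,1]$, put $\eta_p=2^{-26}p^8/r$ and $B_p=Cr^2\kappa^2/p^4$. Let $d\le r$, let $\nu$ be a law of $b=(y,y')$ on $\mathbb R^r\times\mathcal K_d$, and let $\phi:\mathbb R^r\to\mathcal K_d$ be Borel. Suppose that $(x,\phi(x))$ and $b$ $\varepsilon$-agree with $\mu\otimes\nu$-probability at least $p$. Suppose also that, for some $H\ge1$ and all $w\in\mathcal K_d$,*
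$$\nu\{|\langle w,y'\rangle|\le\varepsilon\}>\eta_p\ \Longrightarrow\ |\langle w,y'\rangle|\le H\varepsilon\ \text{ on the support of }\nu.\tag{P}$$
*Then some $G\in\mathbb R^{d\times r}$ with $\|G\|\le B_p$ satisfies*
$$\nu\{\|y-G^\top y'\|\le B_pH\varepsilon\}\ge p/4 .$$

*Proof.* Let $E_x$ be the set of $b$ that $\varepsilon$-agree with $(x,\phi(x))$, and let
$$D_b=\{x:\ b\in E_x,\ \nu(E_x)\ge p/2\}.$$
Then $\int\mu(D_b)\,d\nu\ge p/2$. Call $b$ *heavy* if $\mu(D_b)\ge p/4$. Heavy points have $\nu$-measure at least $p/4$. Set
$$K=\lceil16/p\rceil,\qquad\tau=p/(8\kappa K),\qquad q=p^2/128 .$$

**Step 1: every direction has a witness.** A *witness* for a vector $a$ is a pair $(a',W)$ such that $a'\in(2/\tau)\mathcal K_d$ and
$$|\langle a,y\rangle-\langle a',y'\rangle|\le2\varepsilon/\tau\quad\text{for all }(y,y')\in W .$$
For $\|a\|\le1$, define a random witness as follows. Draw $X\sim\mu$ and distinct uniform $k,k'\in[K]$, and put
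$$a'=\frac{\phi(X+k\tau a)-\phi(X+k'\tau a)}{(k-k')\tau},\qquad W=E_{X+k\tau a}\cap E_{X+k'\tau a}.$$
Fix a heavy $b$, and let $Z$ count the $j\in[K]$ with $X+j\tau a\in D_b$. By (S1), $\mathbb EZ\ge Kp/8\ge2$. Hence
$$\mathbb P\{b\in W\}\ge\frac{\mathbb E[Z(Z-1)]}{K^2}\ge\frac{(\mathbb EZ)^2}{2K^2}\ge q .$$

**Step 2: overlapping witnesses are consistent.** Suppose $a_3=a_1+sa_2$ with $|s|\le1$, and take a witness for each of the three vectors. Then $\Delta=a'_3-a'_1-sa'_2$ lies in $(6/\tau)\mathcal K_d$, and $|\langle\Delta,y'\rangle|\le6\varepsilon/\tau$ on $W_1\cap W_2\cap W_3$. If this intersection has $\nu$-measure greater than $\eta_p$, then (P), applied to $\tau\Delta/6$, gives
$$|\langle\Delta,y'\rangle|\le6H\varepsilon/\tau\quad\text{on the support of }\nu.\tag{B.1}$$

**Step 3: conditioning on one item makes the overlaps large.** Draw $b$ from $\nu$ conditioned on being heavy, and then draw $x$ from $\mu$ conditioned on $D_b$. Let $\mathbf e_1,\dots,\mathbf e_r$ be the standard basis, and let $x^{(l)}$ be the projection of $x$ on the first $l$ coordinates.

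For each $\mathbf e_l$, and each $x^{(l)}$ with $0<l<r$, independently draw a random witness conditioned on $b\in W$. For $x^{(0)}=0$, use $a'=0$ and the whole space. For $x^{(r)}=x$, use $(\phi(x),E_x)$.

Fix $l$. Let $W_1,W_2,W_3$ be the sets of the witnesses in the relation
$$x^{(l)}=x^{(l-1)}+\langle x,\mathbf e_l\rangle\mathbf e_l .$$
Compare the joint law of $b$, $x$ and these three witnesses with the law obtained by dropping all conditioning. The density of the former with respect to the latter is at most
$$(4/p)^2q^{-3}\,\mathbf 1\{b\in W_1\cap W_2\cap W_3\}.$$
Under the latter law, $b\sim\nu$ is independent of the three sets. Consequently
$$\mathbb P\{\nu(W_1\cap W_2\cap W_3)\le\eta_p\}\le16p^{-2}q^{-3}\eta_p=\frac1{2r}.$$

With probability at least $1/2$, therefore, (B.1) holds for all $r$ relations. Let $G$ have columns $\mathbf e'_1,\dots,\mathbf e'_r$. The $r$ vectors $\Delta$ sum to $\phi(x)-Gx$, so
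$$|\langle\phi(x)-Gx,y'\rangle|\le6rH\varepsilon/\tau\quad\text{on the support of }\nu.\tag{B.2}$$
Given $b$, the matrix $G$ is independent of $x$. We can thus fix $b$ and $G$ so that (B.2) holds on a set $D^*\subseteq D_b$ with $\mu(D^*)\ge p/8$.

**Step 4: returning to the items.** Every $x\in D^*$ has $\nu(E_x)\ge p/2$. Hence, with $\nu$-probability at least $p/4$, the point $(y,y')$ belongs to $E_x$ for a set of $x\in D^*$ of $\mu$-measure at least $(p/4)\mu(D^*)\ge p^2/32$. For these $x$, (B.2) gives
$$|\langle x,\,y-G^\top y'\rangle|\le7rH\varepsilon/\tau .$$
By (S2) in one dimension,
$$\|y-G^\top y'\|\le\frac{448\,\kappa rH\varepsilon}{\tau p^2}.$$
Finally, $\|G\|\le2r^{3/2}/\tau$ and $1/\tau\le136\kappa/p^2$. Both bounds in the statement follow. ∎
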